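# The Price of Incremental Allocation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a sequence of pulls can follow the optimal designs used for best-arm identification in linear bandits. We measure the loss by the *lag*, the number of pulls by which the sequence trails the optimal design. Soare, Lazaric and Munos bound it by $O(d^2)$ in dimension $d$. For the $G$-criterion, a lag of $d-1$ is achievable if the number of pulls $n$ is known in advance. We construct arm sets on which **every** sequence has lag $\Omega(d\log(n/d))$ at some step up to $n$, for $n$ up to any fixed power of $d$, and we prove that Wynn's classical rule matches this bound. For the $\mathcal{XY}$-criterion with $K\ge d^2$ arms, we show that the optimal worst-case lag has order $d\sqrt{\min\{n/d,\log K,d\}}$. Finally, we show that the greedy rule proposed for both criteria can lose an arbitrarily large factor, already in the plane.

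## 1 Introduction

Soare, Lazaric and Munos [1] connected best-arm identification in linear bandits to optimal experimental design. Their $G$-allocation minimizes the largest variance of an arm's estimated reward, and their $\mathcal{XY}$-allocation does the same for differences of arms. A design only prescribes proportions, so it must be turned into actual pulls. Their static strategies also stop at a random time, so every prefix of the sequence of pulls must be good. These two requirements put a factor $1+\beta$ in the sample complexity. The rounding method of [2] gives $\beta=O(d^2/n)$ after $n$ pulls, which amounts to $O(d^2)$ lost pulls.

Later algorithms [3, 4, 5] rely on the rounding of Allen-Zhu, Li, Singh and Wang [6], which is related to spectral sparsification [7] and loses $O(\sqrt{nd})$ pulls. Nikolov, Singh and Tantipongpipat [8] showed that this rate is necessary for the $E$-criterion. For the $G$-criterion with $n$ known, local search loses only $d-1$ pulls [9], but its solutions for different $n$ need not be nested. To our knowledge, no lower bound larger than order $d$ was known for either criterion of [1].

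In this paper we determine the worst-case number of lost pulls for both criteria, with $n$ known or unknown. The table holds for $n$ at most polynomial in $d$. Its first row is a worst case over all arm sets, and its second over sets of at most $K$ arms, where $K\geq d^2$.

| | at a known step $n$ | at all steps up to $n$ |
|---|---|---|
| $G$ | at most $d-1$ [9] | $\Theta(d\log(n/d))$ |
| $\mathcal{XY}$ | $\Theta\big(d\sqrt{\min\{n/d,\log K,d\}}\big)$ | $\Theta\big(d\sqrt{\min\{n/d,\log K,d\}}\big)$ |

Our main result is the lower bound in the first row. It applies to every sequence, however it is computed. It is an analogue for optimal design of Schmidt's theorem on irregularities of distribution [10], by which the prefixes of a sequence in $[0,1]$ must be a logarithmic factor less uniform than the best point sets.

## 2 Preliminaries

**The setting.** Let $\mathcal X$ be a finite set of arms spanning $\mathbb R^d$, with $d\ge2$, and let $\mathcal Y=\{x-x':x\ne x'\in\mathcal X\}$. An allocation $\mathbf x_n=(x_1,\dots,x_n)$ has prefixes $\mathbf x_t$ and design matrices $A_t=\sum_{i\le t}x_ix_i^\top$. A design is a distribution $\lambda$ on $\mathcal X$, with matrix $\Lambda_\lambda=\sum_x\lambda(x)xx^\top$. We write $\|y\|_M^2=y^\top My$, and we give variances the value $+\infty$ when the design matrix is singular. The optimal values are
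$$\rho^G=\inf_\lambda\max_{x\in\mathcal X}\|x\|^2_{\Lambda_\lambda^{-1}},\qquad \rho^{\mathcal{XY}}=\inf_\lambda\max_{y\in\mathcal Y}\|y\|^2_{\Lambda_\lambda^{-1}}.$$
The Kiefer–Wolfowitz theorem [11] states that $\rho^G=d$ and that some design $\lambda^G$ attains this value.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. The letters $c,C,L_0$ denote positive universal constants.

**The problem.** We define the *lag* of an allocation by
$$\operatorname{lag}^G(\mathbf x_n)=n-\frac{d}{\max_{x\in\mathcal X}\|x\|^2_{A_n^{-1}}},\qquad \operatorname{lag}^{\mathcal{XY}}(\mathbf x_n)=n-\frac{\rho^{\mathcal{XY}}}{\max_{y\in\mathcal Y}\|y\|^2_{A_n^{-1}}}.$$
Thus $\mathbf x_n$ is as accurate as $n-\operatorname{lag}$ fractional pulls of the optimal design. The approximation factor used in the proofs of [1] is $1+\beta=n/(n-\operatorname{lag})$, so the lag enters the bounds for the static strategies additively. Given a bound $K$ on the number of arms, we set
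$$L=\min\{n/d,\ \log K,\ d\}.$$

**The multi-armed bandit case.** On the canonical basis, round-robin has $G$-lag $n \bmod d$ and is optimal at every step. Here it costs nothing not to know $n$.

**Technical tools.** We use two known facts. Short proofs of them, and the proofs of all our results, are in the appendix.

**Proposition 1** (see [9]). *For $n\ge d$, an allocation maximizing $\det A_n$ has $\operatorname{lag}^G(\mathbf x_n)\le d-1$.*

**Proposition 2** (the lower barrier of [7]; see also [6]). *For every $n$ and every design $\lambda$ with $\Lambda_\lambda$ invertible, some allocation satisfies $A_t\succeq(t-2\sqrt{nd})\Lambda_\lambda$ for all $t\le n$.*

## 3 The Complexity of Incremental $G$-Allocation

By Prop. 1, no single step is hard, so a lower bound must set different steps against each other. We use two kinds of arms. *Long* arms are efficient over a long period but cannot be balanced over a short one. *Short* arms repair any imbalance, but each pull of one loses a little information for good.

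**The arm set.** Let $q=4^a$ with $2q^2\le d$, and let $\varepsilon=2^{-a}$. Consider the incidence graph between the points and the non-vertical lines of $\mathbb F_q^2$. It is $q$-regular, it has $2q^2$ vertices, and any two vertices have at most one common neighbor. Place $\lfloor d/(2q^2)\rfloor$ disjoint copies of it on the coordinates of $\mathbb R^d$. The arms are:

- a long arm $(e_i+e_j)/\sqrt2$ for each edge $ij$;
- for each copy, the short arms $\sqrt{1-\varepsilon}\,w$, where $w$ ranges over a $\sqrt\varepsilon$-net of the unit sphere on that copy's coordinates;
- the arm $e_i$ for each unused coordinate.

The next lemma quantifies the imbalance of the long arms. It is in the spirit of the Alon–Boppana argument in [8], but it holds in trace norm, so a few additional pulls cannot undo it.

**Lemma 1.** *Consider a graph on $p$ vertices in which any two vertices have at most one common neighbor. Let $P\in\mathbb R^{p\times p}$ be the design matrix of any multiset of its long arms. Then $\|P-\sigma I\|_1\ge p\sqrt\sigma/13$ for all $\sigma\ge1$.*

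**The lower bound.** Near step $ds$, the variances of the short arms tolerate an imbalance of about $\varepsilon s$ per dimension. By Lemma 1, respecting this tolerance forces a fraction of about $1/(\varepsilon s)$ of the pulls to be short. Each such pull loses $\varepsilon$, so every doubling of time loses order $d$ pulls, and these losses add up.

**Theorem 1.** *If $K\ge d^2$ and $L\ge L_0$, there is a set of at most $K$ arms in $\mathbb R^d$ on which every allocation satisfies*
$$\max_{t\le n}\operatorname{lag}^G(\mathbf x_t)\ge c\,d\log L.$$

Because of Prop. 1, the bound has the same order if each prefix is compared with the best *discrete* allocation of its length. It grows faster than $d$ even when $K=d^2$.

**Arm selection strategy.** Wynn's rule [12] always pulls the most uncertain arm:
$$x_{t+1}\in\arg\max_{x\in\mathcal X}\|x\|_{A_t^{-1}}.\tag{1}$$
Its convergence is classical, and sharper rates are known for a variant with real-valued weights [13]. We need a guarantee with unit weights that holds at every step.

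**Theorem 2.** *Let $x_1,\dots,x_d$ maximize $\det A_d$, and continue with Eq. 1. Then for every $n\ge d$,*
$$\operatorname{lag}^G(\mathbf x_n)\le 2d\log(n/d)+5d.$$
*From an arbitrary initial basis, the bound holds with the additional term $d\log\max_x\|x\|^2_{A_d^{-1}}$.*

If $n\le d^\gamma$ and $K$ is unrestricted, then $\log L\ge\gamma^{-1}\log(n/d)$. The two theorems therefore match, and **Wynn's rule is worst-case optimal among all incremental strategies**, up to a factor depending only on $\gamma$.

The proof of Theorem 2 adapts to determinants the suffix-averaging argument of Shamir and Zhang [14] for the last iterate of subgradient descent. Harvey et al. [15] showed that this particular algorithm must lose a logarithm. In our problem, Theorem 1 shows that every sequence must.

## 4 The Complexity of $\mathcal{XY}$-Allocation

The $\mathcal{XY}$-criterion is hard even at a single step. The reason is that two opposite short arms can determine the largest variance while being inefficient to pull.

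**The arm set.** We first build long arms whose design matrices all stay far from a prescribed multiple of the identity.

**Lemma 2.** *Let $p\ge2k$ and $s\ge10k$. There are $k^2+p$ unit vectors $a\in\mathbb R^p$ such that:*

1. *$I$ is a nonnegative combination of the matrices $aa^\top$;*
2. *each $a$ is within distance $0.11$ of some $e_i$ or some $(e_i+e_j)/\sqrt2$;*
3. *every integer combination $P$ of the matrices $aa^\top$ has $\|P-sI\|_1\ge k^{3/2}/33$.*

The short arms are $0.9w$ for $w\in\mathcal W_p=\{\xi/\|\xi\|:\xi\in\{\pm1,\pm2\}^p\}$. They are nearly orthogonal to the long arms, and yet they detect any deviation that is large in trace norm.

**Lemma 3.** *If $E$ is symmetric and $w^\top Ew\ge0$ for all $w\in\mathcal W_p$, then $\|E\|_1\le8\operatorname{tr}E$.*

Placing these arms on disjoint blocks of coordinates gives the lower bound.

**Theorem 3.** *If $K\ge d^2$ and $L\ge L_0$, there is a set of at most $K$ arms in $\mathbb R^d$ on which every allocation satisfies $\operatorname{lag}^{\mathcal{XY}}(\mathbf x_n)\ge c\,d\sqrt L$.*

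**Rounding strategy.** The matching upper bound holds for arbitrary target directions, so it also covers transductive designs [3]. We make a short initial investment in a well-spread design, and then round the target design with tools from discrepancy theory.

**Theorem 4.** *Let $\lambda$ be a design with $\Lambda_\lambda$ invertible, let $\mathcal Z$ be a set of $m\geq1$ nonzero vectors, and let $\emptyset\ne\mathcal T\subseteq\{1,\dots,n\}$. Put $L'=1+\min\{d,\log(md)\}+\log|\mathcal T|$. There are an integer $n_1\le Cd\sqrt{L'}$ and an allocation such that*
$$\|y\|^2_{A_t^{-1}}\le\frac{\|y\|^2_{\Lambda_\lambda^{-1}}}{t-n_1}\qquad\text{for all }y\in\mathcal Z\text{ and all }t\in\mathcal T\text{ with }t>n_1.$$

Take $\mathcal Z=\mathcal Y$, $\mathcal T=\{n\}$ and $\lambda$ arbitrarily close to optimal. The better of Theorem 4 and Prop. 2 has lag $O(d\sqrt L)$, which matches Theorem 3 with no upper limit on $n$. In particular, $O(d\sqrt{\log K}/\beta)$ pulls suffice for a factor $1+\beta\le2$, where [1] requires order $d^2/\beta$ and [6] requires order $d/\beta^2$.

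Taking $\mathcal T=\{1,\dots,n\}$ gives the same order at all steps when $n$ is polynomial in $d$. Unlike for $G$, not knowing $n$ then costs only a constant factor in the worst case.

## 5 The Greedy Allocation Rule

The pseudocode in [1, Fig. 2] uses neither rounding nor Eq. 1. It pulls the arm that minimizes the next value of the criterion, and no approximation bound is proved for this rule. The following example shows that none exists.

**Theorem 5.** *Let $0<\eta\le1/2$, $u_\pm=(e_1\pm e_2)/\sqrt2$ and $\mathcal X=\{\pm e_1,\pm e_2,\pm\sqrt\eta\,u_+,\pm\sqrt\eta\,u_-\}\subset\mathbb R^2$. Start by pulling $e_1$ and $e_2$. For either criterion and any tie-breaking, the greedy rule has lag at least $(1-\eta)(n-2)$ at every step $n\ge2$.*

Its approximation factor is thus asymptotically at least $1/\eta$.

## 6 Conclusions

We determined the worst-case cost of implementing the two designs of [1] over polynomial horizons. For $G$, an unknown stopping time costs a logarithmic factor, and Wynn's rule pays no more than that. For $\mathcal{XY}$, the cost comes from integrality itself and grows with the number of arms. Our lower bounds concern the design criteria on which the guarantees of [1] rest. They are not lower bounds for arbitrary identification algorithms.

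Two questions remain open. Our bounds for $G$ do not match when the number of arms is small or the horizon is superpolynomial. In particular, the best lag that holds at all steps simultaneously lies between order $d\log d$ and order $d^2$. Also, Theorem 4 is an existence result, and we have not studied its running time.

## A Proofs of the Technical Tools

**Proof of Proposition 1.** Add any arm $x$, which multiplies the determinant by $1+\|x\|^2_{A_n^{-1}}$. The leverages of the $n+1$ pulls sum to $d$, so we can remove one pull and keep a fraction at least $1-d/(n+1)$ of the determinant. Maximality gives $\|x\|^2_{A_n^{-1}}\le d/(n+1-d)$. ∎

**Proof of Proposition 2.** Change coordinates so that $\Lambda_\lambda=I$. Put $\epsilon=\sqrt{d/n}$ and $\delta=1/(1+\epsilon)$. We maintain that $B=A_t+(d/\epsilon-\delta t)I$ is positive definite with $\Phi=\operatorname{tr}B^{-1}\le\epsilon$. This holds at $t=0$, and it implies the claim.

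The eigenvalues $\mu_i$ of $B$ are at least $1/\epsilon>\delta$. Put $B'=B-\delta I$ and $S=\sum_i1/(\mu_i(\mu_i-\delta))$. Then $\operatorname{tr}B'^{-1}=\Phi+\delta S$, and Cauchy–Schwarz gives $\operatorname{tr}B'^{-2}\ge S+\delta S^2/\Phi$. Hence
$$\mathbb E_{x\sim\lambda}\Big[\frac{x^\top B'^{-2}x}{\delta S}-x^\top B'^{-1}x\Big]\ge\frac1\delta+\frac S\Phi-\Phi-\delta S\ge1.$$
Pull an arm for which the bracket is at least $1$. The Sherman–Morrison formula gives $\operatorname{tr}(B'+xx^\top)^{-1}\le\Phi$. ∎

## B Proofs for the $G$-Allocation

**Proof of Lemma 1.** Let $Z$ be the symmetric matrix of edge multiplicities, with row sums $\deg_i$, so that $2P=\operatorname{diag}(\deg)+Z$. Put $\Xi=\|P-\sigma I\|_1$. Taking the diagonal does not increase the trace norm, so
$$\sum_i|\deg_i-2\sigma|\le2\Xi,\qquad\|Z\|_1\le4\Xi.\tag{2}$$
Call a symmetric matrix *admissible* if it is supported on the edges and its rows have Euclidean norm at most $1$. Let $\Gamma$ be the maximum of $\operatorname{tr}(BZ)$ over admissible $B$.

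We bound $\Gamma$ from above by a truncation argument, as in [16]. Let $B$ be admissible. For $l\ne i$, the sum defining $(B^2)_{il}$ has at most one nonzero term. Therefore
$$(B^4)_{ii}=(B^2)_{ii}^2+\sum_{l\ne i}\sum_jB_{ij}^2B_{jl}^2\le2.$$
Write $B=B'+B''$, where $B'$ is $B$ with its eigenvalues clipped to $[-1,1]$. Since $|u|-1\le u^2/4$ for all real $u$, we have $B''^2\preceq B^4/16$. So the rows of $B''$ have norm at most $1/2$, and the restriction of $2B''$ to the edges is admissible. As $Z$ is supported on the edges, this gives $\Gamma\le\|Z\|_1+\Gamma/2$. Hence $\Gamma\le8\Xi$.

For a lower bound, set $B_{ij}=1/(2\sqrt\sigma)$ if $Z_{ij}\ge1$ and $\deg_i,\deg_j\le4\sigma$, and set $B_{ij}=0$ otherwise. This matrix is admissible. By Eq. 2, all the degrees sum to at least $2\sigma p-2\Xi$, and those exceeding $4\sigma$ sum to at most $4\Xi$. Since $Z$ has integer entries,
$$8\Xi\ge\Gamma\ge\frac{2\sigma p-2\Xi-2\cdot4\Xi}{2\sqrt\sigma}\ge p\sqrt\sigma-5\Xi.\qquad∎$$

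**Proof of Theorem 1.** Let $q=4^a$ be the largest power of $4$ with $2q^3\le L$. Then $a\ge c\log L$, $2q^2\le d$ and $dq\le n$. Use the arm set of Sect. 3, with nets of size at most $(1+2q^{1/4})^{2q^2}$. For $L_0$ large, there are at most $de^{q^3}\le K$ arms. Let $p\ge d/2$ be the number of coordinates covered by the graph.

Fix an allocation and put $D=\max\{1,\max_{t\le n}\operatorname{lag}^G(\mathbf x_t)/d\}$. For every integer $s$ with $D<s\le q$,
$$\max_x\|x\|^2_{A_{ds}^{-1}}\le\frac1{s-D}.\tag{3}$$
We may assume $D<q$, since otherwise the theorem holds. The matrix $A_{ds}$ is block diagonal. Let $B_s$ be its restriction to the $p$ graph coordinates, and let $T_s$ count the short pulls up to step $ds$. By Eq. 3, each unused coordinate has received at least $s-D$ pulls. Since $d-p\le p$,
$$\operatorname{tr}B_s\le p(s+D)-\varepsilon T_s.\tag{4}$$

*Step 1: there are few short pulls in total.* The uniform design on the long arms has matrix $\Lambda=(I+H/q)/p$, where $H$ is the adjacency matrix. We have $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=pq$. The inequality $\sqrt{1+u}\ge1+u/2-u^2/2$, valid for $u\ge-1$, gives $(\operatorname{tr}\Lambda^{1/2})^2\ge p(1-1/q)$. By Cauchy–Schwarz and Eq. 3,
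$$p(1-1/q)\le\operatorname{tr}(\Lambda B_q^{-1})\operatorname{tr}B_q\le\frac{\operatorname{tr}B_q}{q-D}.$$
Thus $\operatorname{tr}B_q\ge p(q-D-1)$, and Eq. 4 yields
$$\varepsilon T_q\le p(2D+1).\tag{5}$$

*Step 2: every prefix is balanced.* The matrix $B_s^{-1}$ has a top unit eigenvector $u$ supported on a single copy of the graph. Some net point $w$ has $(w^\top u)^2\ge1-\varepsilon$. Applying Eq. 3 to the corresponding short arm gives
$$B_s\succeq(1-\varepsilon)^2(s-D)I\succeq(s-D-2\varepsilon s)I.$$
The trace norm of a symmetric matrix is its trace plus twice the trace of its negative part. With Eq. 4, we obtain
$$\|B_s-sI\|_1\le p(3D+4\varepsilon s).\tag{6}$$

*Step 3: balance requires short pulls at every scale.* Fix an integer $j$ with $\log_2D\le j\le a-18$. Split $[2^{a+j},2^{a+j+1}]\subset(D,q]$ into $2^{a-j-18}$ windows of length $\sigma=2^{2j+18}$. At both ends of each window, the right side of Eq. 6 is at most $11\cdot2^jp$.

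For a window $[s,s+\sigma]$, write $B_{s+\sigma}-B_s=P+Q$, where $P$ comes from the long pulls and $Q$ from the short ones. By Lemma 1 and the triangle inequality,
$$T_{s+\sigma}-T_s\ge\|Q\|_1\ge\|P-\sigma I\|_1-22\cdot2^jp\ge\Big(\frac{512}{13}-22\Big)2^jp\ge2^{j+4}p.$$
So each $j$ accounts for at least $2^{a-14}p=2^{-14}p/\varepsilon$ short pulls, and different $j$ involve different pulls. Comparing with Eq. 5,
$$2D+1\ge2^{-14}(a-18-\log_2D).$$
For $L_0$ large, this forces $D\ge ca>1$. ∎

**Proof of Theorem 2.** The lag is at most $n$, so assume $n>2d$. Put $g_t=\max_x\|x\|^2_{A_t^{-1}}$ and $\phi_t=(\det A_t)^{1/d}$. Then $g_t$ is non-increasing, and Eq. 1 gives $\phi_{t+1}=\phi_t(1+g_t)^{1/d}$. For $d\le t<n$, define $v_t>0$ by
$$\frac{\phi_n}{\phi_t}=1+\frac{n-t}{v_t}.$$
By the AM–GM inequality, $\phi_n/\phi_t\le\operatorname{tr}(A_t^{-1}A_n)/d\le1+(n-t)g_t/d$. Hence $g_t\ge d/v_t$, and
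$$\frac{\phi_t}{\phi_{t+1}}\le\Big(1-\frac d{v_t+d}\Big)^{1/d}\le1-\frac1{v_t+d}.$$
Suppose that $k=n-t-1\ge d$. Multiplying by $\phi_n/\phi_t$ gives
$$1+\frac k{v_{t+1}}\le\Big(1+\frac{k+1}{v_t}\Big)\Big(1-\frac1{v_t+d}\Big).$$
This rearranges to
$$\frac{v_t}{v_{t+1}}\le1-\frac{\theta_t}{v_t+d},\qquad\text{where }\theta_t=1-\frac{d-1}{k}.$$
Therefore $\log(v_{t+1}/v_t)\ge\theta_t/(v_t+d)$. Since $v_{t+1}-v_t\ge v_t\log(v_{t+1}/v_t)$, the quantity $v_t+d\log v_t$ increases by at least $\theta_t$. Summing over $d\le t<n-d$,
$$v_{n-d}+d\log\frac{v_{n-d}}{v_d}\ge n-2d-1-d\log\frac nd.\tag{7}$$

It remains to bound the two endpoints. Monotonicity of $g_t$ gives $\phi_n/\phi_{n-d}\ge1+g_n$, so $v_{n-d}\le d/g_n\le n$. The Cauchy–Binet formula and the choice of the basis give $\phi_n/\phi_d\le\binom nd^{1/d}\le en/d$, so $v_d\ge d/(2e)$. Substituting in Eq. 7,
$$n-d/g_n\le2d\log(n/d)+2d+1+d\log(2e)\le2d\log(n/d)+5d.$$
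For an arbitrary basis, use $v_d\ge d/g_d$ instead. ∎

## C Proofs for the $\mathcal{XY}$-Allocation

### C.1 Lemmas

**Proof of Lemma 2.** We first find $F\in[0,1]^{k\times k}$ at trace distance at least $r=k^{3/2}/11$ from every integer matrix. Urysohn's inequality states that a convex body $\mathcal B\subset\mathbb R^N$ has volume at most that of a Euclidean ball of radius $\mathbb E\sup_{b\in\mathcal B}b^\top g/\mathbb E\|g\|$, where $g$ is standard Gaussian.

A standard Gaussian $k\times k$ matrix has expected operator norm at most $2\sqrt k$ and expected Frobenius norm at least $k\sqrt{2/\pi}$. The Euclidean unit ball of $\mathbb R^{k\times k}$ has volume at most $(\sqrt{2\pi e}/k)^{k^2}$. So the trace-norm ball of radius $r$ has volume at most $(2\pi\sqrt e/11)^{k^2}<1$. Its integer translates cannot cover the unit cube, which gives $F$.

For $h\in[0,1/(10k)]^{k\times k}$, let $\Sigma$ be the $p\times p$ identity with $h_{ij}$ added in positions $(i,k+j)$ and $(k+j,i)$. Then $\|\Sigma-I\|\le1/10$. Put $b_{ij}=e_i+e_{k+j}$ and $R_{ij}=b_{ij}^\top\Sigma^{-1}b_{ij}>1$. Since $s\geq10k$, the continuous map $h\mapsto(F_{ij}/(sR_{ij}))_{ij}$ sends the cube into itself. By Brouwer's theorem we can fix $h$ with
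$$sR_{ij}h_{ij}=F_{ij}\quad\text{for all }i,j.$$

Our vectors are $a=\Sigma^{-1/2}b/\|\Sigma^{-1/2}b\|$, where $b$ ranges over the $b_{ij}$ and $e_1,\dots,e_p$. The matrix $\Sigma-\sum h_{ij}b_{ij}b_{ij}^\top$ is diagonal with positive entries, which proves part 1. Part 2 follows from $\|\Sigma^{-1/2}-I\|\le0.055$.

For part 3, define a linear map into $k\times k$ matrices by
$$\Psi(M)_{ij}=R_{ij}\,(\Sigma^{1/2}M\Sigma^{1/2})_{i,k+j}.$$
Each $\Psi(aa^\top)$ is zero or has a single nonzero entry, equal to $1$. Also $\Psi(sI)=F$. Thus $\|\Psi(P-sI)\|_1\ge r$, and it suffices to show that $\|\Psi(M)\|_1\le3\|M\|_1$ for symmetric $M$.

By the spectral theorem we may take $M=ww^\top$ with $\|w\|=1$. Let $u$ and $v$ be the first and second groups of $k$ coordinates of $\Sigma^{1/2}w$, so that $\|u\|\|v\|\le0.55$. With $f_i=\Sigma^{-1/2}e_i$, we have $\|f_i\|^2\le10/9$ and
$$\Psi(M)_{ij}=u_iv_j\big(\|f_i\|^2+\|f_{k+j}\|^2+2f_i^\top f_{k+j}\big).$$
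The trace norm of a product of two matrices is at most the product of their Frobenius norms. Applying this to each of the three terms gives $\|\Psi(M)\|_1\le4\cdot\frac{10}9\cdot0.55<3$. ∎

**Proof of Lemma 3.** Choose a symmetric $B$ with $\|B\|\le1$ and $\operatorname{tr}(BE)=-\|E\|_1$, and put $M=2I+B/4$. We construct a random $\xi\in\{\pm1,\pm2\}^p$ with $\mathbb E\xi\xi^\top=M$, using the sine transform of [17].

Take independent $m_i\in\{1,2\}$ with $\mathbb Em_i^2=M_{ii}$. Let $N$ have zero diagonal and off-diagonal entries $M_{ij}/(\mathbb Em_i\,\mathbb Em_j)$. Then $\|N\|\le1/2$. The operator norm is submultiplicative under entrywise products, so the entrywise sine $\sin(\pi N/2)$ has norm at most $\sinh(\pi/4)<1$.

We can therefore draw an independent $g\sim\mathcal N(0,I+\sin(\pi N/2))$. The arcsine identity gives $\mathbb E[\operatorname{sign}g_i\operatorname{sign}g_j]=N_{ij}$ for $i\ne j$. So $\xi_i=m_i\operatorname{sign}g_i$ has the required second moments, and
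$$0\le\mathbb E\,\xi^\top E\xi=2\operatorname{tr}E-\|E\|_1/4.\qquad∎$$

### C.2 Proof of Theorem 3

Put $s=n/d$ and $k=\lfloor L/12\rfloor$, and take $L_0$ large enough that $k\ge16$. Split the coordinates into blocks of sizes $p\in[2k,4k]$. On each block, place the long arms of Lemma 2 and the short arms $0.9\,\mathcal W_p$. There are at most $d\,4^{4k}\le K$ arms.

This arm set has Euclidean diameter $1.8$. Indeed, two long arms are at distance at most $\sqrt2+0.22$. The vectors $e_i$ and $(e_i+e_j)/\sqrt2$ have inner product at most $2/\sqrt k\le1/2$ in absolute value with any $w\in\mathcal W_p$. So a long and a short arm are at distance at most $\sqrt{2.71}+0.11<1.8$. By part 1 of Lemma 2, some design has matrix $I/d$. Hence $\rho^{\mathcal{XY}}\le1.8^2d$.

Let an allocation have lag $dD$. We may assume $D<s$, since $s\ge10k$. For each block and each $w\in\mathcal W_p$, the vector $1.8w$ belongs to $\mathcal Y$, so
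$$w^\top A_nw\ge\frac1{w^\top A_n^{-1}w}\ge s-D.$$
Let $E_b$ be the restriction of $A_n-(s-D)I$ to block $b$, and let $T$ count the short pulls. Then $\sum_b\operatorname{tr}E_b=dD-0.19T$, and Lemma 3 applies to each $E_b$.

Let $P_b$ be the design matrix of the long pulls in block $b$. There are at least $d/(4k)$ blocks, so Lemma 2 and the triangle inequality give
$$\frac d{4k}\cdot\frac{k^{3/2}}{33}\le\sum_b\|P_b-sI\|_1\le8(dD-0.19T)+dD+0.81T\le9dD.$$
Thus $D\ge\sqrt k/1188$. ∎

### C.3 Proof of Theorem 4

Write $\|X\|_{\psi_2}=\inf\{u>0:\mathbb Ee^{X^2/u^2}\le2\}$. We use three published results.

**Proposition 3** ([18]). *For any vectors $v_1,\dots,v_T$ of norm at most $1$, there are random signs $z_i$ such that $\|u^\top\sum_{i\le t}z_iv_i\|_{\psi_2}\le10\|u\|$ for every $t$ and every $u$.*

**Proposition 4** (Talagrand's comparison; [19, Thms. 8.5.5 and 8.6.1]). *Let $\zeta$ be a centered Gaussian vector, and let $z$ be a random vector with $\|a^\top z\|_{\psi_2}\le\|a^\top\zeta\|_{L^2}$ for all $a$. For a bounded set $\mathcal A$, put $N(z)=\sup_{a\in\mathcal A}|a^\top z|$ and $\sigma_N=\sup_{a\in\mathcal A}\|a^\top\zeta\|_{L^2}$. Then $N(z)\le C(\mathbb EN(\zeta)+u\sigma_N)$ with probability at least $1-2e^{-u^2}$, for every $u\ge0$.*

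**Proposition 5** ([20, Ch. 4]). *For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le\sqrt{2\log(2d)\|\sum M_i^2\|}$.*

We round one binary digit at a time, as in [21], and give each vector a private coordinate, as in [22]. There are finitely many allocations of length $n$, and our $n_1$ will not depend on $\lambda$. By continuity we may therefore assume that every $\lambda(x)$ is a multiple of $2^{-J}$ for some $J$.

Write $\Lambda=\Lambda_\lambda$. For a universal constant $C_1\ge1$ fixed below, put
$$b=8C_1\sqrt{L'},\qquad\kappa=65C_1^2b,\qquad n_0=\lceil16\kappa d\rceil,\qquad n_1=n_0+\lceil\kappa\rceil.$$

*Step 1: the initial pulls.* Since $\sum_x\lambda(x)\|x\|^2_{\Lambda^{-1}}=d$, the matrix
$$M=d\Lambda_{\lambda^G}+\sum_x\lambda(x)\|x\|^2_{\Lambda^{-1}}xx^\top$$
is $2d$ times the matrix of a design. Change coordinates so that $M=I$. Then every arm has $\|x\|\le1$. By Prop. 2, we can choose the first $n_0$ pulls so that $A_{n_0}\succeq\kappa I$.

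*Step 2: the rounding scheme.* Form an array of cells $(i,x)$ with $1\le i\le n$ and $x\in\mathcal X$, ordered row by row. Give cell $(i,x)$ the weight $\pi=\lambda(x)$. At stage $j=J,\dots,1$, call a cell *active* if its weight is an odd multiple of $2^{-j}$, and change each active weight by $\pm2^{-j}$. At the end, every weight is $0$ or $1$. We pull the arms of the cells of weight $1$ in order, truncating or padding the allocation to length $n$.

To choose the signs, consider each $r=t-n_1>0$ with $t\in\mathcal T$. Define $T=r\Lambda+\kappa I$ and $S=r\Lambda+b^2I$. For each $y\in\mathcal Z$, define
$$w=\frac{T^{-1}y}{\|T^{-1}y\|},\qquad c_x=\|x\|^2_{S^{-1}}(x^\top w)^2\le b^{-2}.$$
For all these $r$ and $w$, we maintain the invariants
$$\sum\pi\,xx^\top\preceq2S,\qquad\sum\pi\,c_x\le2,\tag{8}$$
where the sums run over the cells of the first $r$ rows. Initially these sums are at most $S$ and $1$. The latter bound follows from $r\|x\|^2_{S^{-1}}\le\|x\|^2_{\Lambda^{-1}}$ and $M=I$.

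*Step 3: one stage.* Put $\tau=2^{j+1}$. From now on, sums run over the active cells of the first $r$ rows. Active weights are at least $2^{-j}$, so Eq. 8 gives $\sum xx^\top\preceq\tau S$ and $\sum c_x\le\tau$. For a vector $z$ indexed by these cells, write $E(z)=\sum z_{i,x}xx^\top$.

Draw the signs by applying Prop. 3 to the vectors $(e_{(i,x)},1,xx^\top)/\sqrt3$ of all active cells, in order. For a fixed $r$, let $V$ be the injective linear map $z\mapsto(z,\sum z_{i,x},E(z))$, and let $\zeta\sim\mathcal N(0,(V^\top V)^{-1})$. Since $a^\top z=\langle V(V^\top V)^{-1}a,Vz\rangle$, the signs satisfy
$$\|a^\top z\|_{\psi_2}\le10\sqrt3\,\|a^\top\zeta\|_{L^2}.$$
The covariance of $V\zeta$ is an orthogonal projection. So each of $\zeta$, $\sum\zeta_{i,x}$ and $E(\zeta)$ has covariance at most the identity. This gives the following bounds, where the third row uses Prop. 5 and $\|x\|^2_{S^{-1}}\le b^{-2}$.

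| $N(z)$ | bound on $\mathbb EN(\zeta)$ | bound on $\sigma_N$ |
|---|---|---|
| $\lvert\sum z_{i,x}\rvert$ | $1$ | $1$ |
| $\lvert w^\top E(z)w\rvert$ | $1$ | $1$ |
| $\lVert S^{-1/2}E(z)S^{-1/2}\rVert$ | $\sqrt{2\tau\log(2d)}/b$ | $b^{-2}$ |
| $\lvert\sum z_{i,x}c_x\rvert$ | $\sqrt\tau/b$ | $\sqrt\tau/b$ |
| $\lVert E(z)w\rVert_{S^{-1}}$ | $\sqrt\tau$ | $b^{-1}$ |

Suppose first that $\log(md)\le d$. Apply Prop. 4 with $u=C\sqrt{L'}$, and take a union bound over $r$ and $y$. We obtain signs for which the first two quantities are at most $C_1\sqrt{L'}$, the next two are at most $C_1\sqrt{\tau L'}/b$, and the last is at most $C_1\sqrt\tau$. These estimates use only $b\ge\sqrt{L'}$, so $C_1$ is universal.

Now $\sum_j2^{-j}\le1$ and $\sum_j2^{-j}\sqrt{2^{j+1}}\le4$. The accumulated changes in the third and fourth quantities are thus at most $1/2$, which preserves Eq. 8. At the end, the first $r$ rows contain at most $r+\kappa$ pulls, and their design matrix $P=r\Lambda+E$ satisfies
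$$|w^\top Ew|\le b,\qquad\|S^{-1/2}ES^{-1/2}\|\le\tfrac12,\qquad\|Ew\|_{S^{-1}}\le4C_1.\tag{9}$$

If $\log(md)>d$, we drop the invariants and control only $|\sum z_{i,x}|$ and $N(z)=\|E(z)\|$. The latter has $\sigma_N\le1$, and $\mathbb EN(\zeta)\le2\sqrt d$ by comparison with a standard Gaussian matrix. The same argument gives the bound on the number of pulls and $\|E\|\le C_1\sqrt{L'}$, which implies Eq. 9.

*Step 4: the variances.* All pulls of the first $r$ rows occur by step $t=r+n_1$. Hence $A_t\succeq A$, where $A=P+\kappa I=T+E$. By Eq. 9, and since $P\succeq0$ and $\kappa\ge b\ge1$,
$$S\preceq2(P+b^2I)\preceq4bA.$$
Thus $\|Ew\|^2_{A^{-1}}\le64C_1^2b$. Put $v=T^{-1}y$. The resolvent identity gives
$$y^\top A^{-1}y=y^\top T^{-1}y-v^\top Ev+\|Ev\|^2_{A^{-1}}\le y^\top T^{-1}y+\kappa\|v\|^2.$$
The right side equals $2v^\top y-v^\top(r\Lambda)v$, which is at most $y^\top(r\Lambda)^{-1}y$. ∎

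## D Proof of Theorem 5

The arm set is symmetric, so the $\mathcal{XY}$-criterion is four times the $G$-criterion. The two greedy rules and the two lags therefore coincide. All arms lie in the convex hull of $\pm e_1,\pm e_2$, so the $G$-criterion is the larger diagonal entry of $A^{-1}$.

We show by induction that $A$ has eigenvectors $u_\pm$, with eigenvalues $1\le\alpha\le\alpha'\le\alpha+\eta$ in some order. This holds for $A_2=I$. In such a state, both diagonal entries of $A^{-1}$ equal $(1/\alpha+1/\alpha')/2$.

Pulling $\pm e_1$ reduces the second diagonal entry by at most $(e_1^\top A^{-1}e_2)^2\le\eta^2/(4\alpha^4)$, and symmetrically for $\pm e_2$. Pulling the short arm with eigenvalue $\alpha$ reduces both entries by
$$\frac{\eta}{2\alpha(\alpha+\eta)}\ge\frac{\eta}{4\alpha^2},$$
which is strictly more. If $\alpha<\alpha'$, this pull also strictly beats the other short direction. So the greedy rule always adds $\eta$ to a smallest eigenvalue, which preserves the induction hypothesis.

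After $n$ pulls, $\alpha+\alpha'=2+\eta(n-2)$ and the criterion is at least $2/(\alpha+\alpha')$. The lag is therefore at least $n-(\alpha+\alpha')=(1-\eta)(n-2)$. ∎
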